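\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On representative discount rates and the identification of diversity in equilibrium stopping of one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a group with diverse discount rates stops like a single individual. A central planner exercises a perpetual Put for a group whose discount rates have finite variance. Her behaviour is described by a curve of reservation strikes, which under a log-convexity condition is the inverse of the equilibrium exercise boundary. Among one-dimensional diffusions with continuous drift and positive $C^1$ volatility, we find all those for which some heterogeneous group has the curve of an exponential discounter. Up to a change of coordinate, they are the Doob transforms of Brownian motion on intervals unbounded above, and in these models every group has a representative rate. In every other model, $2n$ suitable points of the curve distinguish almost every group with $n$ types from all other groups with at most $n$ types. If the spectrum at the upper boundary is discrete, as in the Cox--Ingersoll--Ross model, the curve determines every distribution of rates that has an exponential moment. An explicit example shows that complete identification can fail even outside the Brownian class.

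\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 60G40, 91B14, 60J60, 34B20

\noindent\textbf{Keywords}: Diverse discount rates, time inconsistency, representative agent, observational equivalence, identification, Riccati equation
\end{abstract}

\section{Introduction}

People who must share a decision rarely share a discount rate. The economists surveyed by Weitzman \cite{W} proposed rates with mean $3.96\%$ and standard deviation $2.94\%$. Public bodies nevertheless evaluate projects with one number. At the level of preferences this has little support: unanimous and time-consistent aggregation of heterogeneous rates is dictatorial \cite{JY}. But a planner who cannot commit plays an equilibrium against her future selves \cite{S}, and her \emph{behaviour} may be that of an exponential discounter although her preferences are not. Barro \cite{B} found such an equivalence in the Ramsey model with logarithmic utility.

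Deng, Yu and Zhang \cite{DYZ} proposed a model of collective stopping in which no single rate is chosen. Given a distribution $F$ of rates and an attitude function $\phi$, their planner evaluates a stopping time $\tau$ by
\begin{equation}\label{obj}
\int_{[0,\infty)}\phi\Big(\E^x\big[e^{-r\tau}(K-X_\tau)^+\big]\Big)\,dF(r).
\end{equation}
Linear $\phi$ gives the weighted discounting of Ebert, Wei and Zhou \cite{EWZ}, which includes hyperbolic discounting. The nonlinear criterion has since been applied to dividend control \cite{CGLL}. Using the equilibrium notion of \cite{HN,HZ}, the authors of \cite{DYZ} give conditions under which the optimal equilibrium is a barrier that does not depend on $\phi$. They obtain the barrier in closed form for geometric Brownian motion and for the three-dimensional Bessel process.

In both formulas $F$ enters through one number. The same is true of the thresholds found for geometric Brownian motion in \cite{EWZ,HZ}. In these models, therefore, the group behaves at every strike exactly like one individual. This raises two questions. Is there always a representative discount rate, so that diversity is invisible in equilibrium? If not, how much of $F$ do the planner's decisions reflect?

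We study these questions for all diffusions with continuous drift and positive $C^1$ volatility, for $F$ of finite variance, and for the attitude functions of \cite[Section 4]{DYZ}. Behaviour is measured by the reservation strike $K_F(x)$, the strike at which the planner is marginally willing to stop at $x$. Under the conditions of \cite{DYZ}, $K_F$ is the inverse of the optimal equilibrium barrier. Write the diffusion as $dY_t=b(Y_t)dt+dW_t$ by a change of coordinate. Call it \emph{flat} if the range of $Y$ is unbounded above and $b'+b^2$ is constant. There are three groups of results.

First, if even one heterogeneous group has a representative rate, then the diffusion is flat; and in a flat model every group has one (Theorem \ref{rigid}). In particular, a sophisticated hyperbolic discounter has the reservation strikes of an exponential discounter exactly in the flat models. The proof rests on the observation that a representative rate turns the members' Riccati equations into a gradient flow on a sphere of $L^2(F)$.

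Second, there is nothing between one number and infinitely many. In every non-flat model and for every $n$, there are $2n$ states whose reservation strikes distinguish almost every group with $n$ types from all other groups with at most $n$ types (Theorem \ref{generic}).

Third, we give three settings in which $F$ is determined completely (Theorem \ref{complete}). They are models with discrete spectrum at the upper boundary, for $F$ with an exponential moment; models with nowhere analytic $b$, among distributions of bounded support; and all non-flat Bessel processes. Some hypothesis is needed: we construct a non-flat model in which two groups with no rate in common act identically (Theorem \ref{twins}).

The closest inverse problem we know of is that of Ekstr\"om and Hobson \cite{EH}, who recover the volatility from perpetual Put prices when the discount rate is known. Heidhues and Strack \cite{HS} study the identification of present bias from stopping decisions in discrete time, with an unknown payoff distribution. Here the dynamics and the payoff are known, and the unknown is a distribution of rates. The equation $b'+b^2=\text{const}$ has appeared before as the condition for a diffusion to have Brownian bridges \cite{BL}.

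Section \ref{sec2} sets up the model and collects the facts we need about hitting times. Section \ref{sec3} characterizes the models with a representative rate. Section \ref{sec4} treats identification, and Section \ref{sec5} gives the example.

\section{Problem Formulation}\label{sec2}

Let $0<\ell\le\infty$, and let $X$ solve $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ on $(0,\ell)$. The process is killed, with zero payoff, if it reaches $\ell$. Its behaviour at $0$ plays no role. The following conditions are in force throughout.

\medskip
\noindent\textbf{A-(i)}: $\mu$ is continuous, and $\sigma$ is $C^1$ and strictly positive.

\smallskip
\noindent\textbf{A-(ii)}: $\phi$ is $C^1$ on $(0,\infty)$, and $x\phi'(x)$ is positive and non-decreasing. We put $\phi(0):=\phi(0+)$.

\medskip
A \emph{group} is a probability measure $F\neq\delta_0$ on $[0,\infty)$ with finite second moment. It is \emph{heterogeneous} if it is not a point mass. It has \emph{$n$ types} if its support has $n$ points.

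Let $\tau_a$ be the hitting time of $a$. For each $r\ge0$ there is a positive non-increasing solution $\varphi_r$ of $\frac12\sigma^2\varphi''+\mu\varphi'=r\varphi$ such that
\[
\E^x[e^{-r\tau_a};\tau_a<\infty]=\varphi_r(x)/\varphi_r(a),\qquad x\ge a;
\]
see \cite[Chapter II]{BS}. We work in the coordinate $y(x)=\int^x dz/\sigma(z)$. It ranges over an interval $J=(y_-,y_+)$, in which we fix a point $y_0$. Regard
\[
b:=\frac{\mu}{\sigma}-\frac12\frac{d\sigma}{dx},\qquad m_r:=-\sigma\,\frac{d}{dx}\ln\varphi_r
\]
as functions of $y$. Then $Y=y(X)$ solves $dY_t=b(Y_t)dt+dW_t$, the function $b$ is continuous, and $m_r\ge0$ solves the Riccati equation
\begin{equation}\label{ric}
m_r'=m_r^2-2b\,m_r-2r\qquad\text{on }J.
\end{equation}
Put $w(y):=\exp(2\int_{y_0}^y b)$, and denote the bottom of the Dirichlet spectrum above $y$ by
\[
\lambda(y):=\inf\Big\{\int (f')^2w\Big/\int f^2w\ :\ 0\ne f\in C_c^\infty(y,y_+)\Big\}.
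\]

The next lemma is classical in substance. Part (i) describes the principal solution \cite[Chapter XI]{H}, and part (iii) is a form of Krein's representation \cite{KW}. We include the short proof.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] For $r\ge0$, $m_r$ is the only real solution of \eqref{ric} on $J$ with
\begin{equation}\label{princ}
\int_{y_0}^{y_+}\exp\Big(2\int_{y_0}^y(m_r-b)\Big)dy=\infty.
\end{equation}
\item[(ii)] If $|b|\le B$ on $[y,y+\epsilon]\subset J$, then $m_r(y)\le B+\sqrt{B^2+2r}+1/\epsilon$.
\item[(iii)] For each $y\in J$ there is a nonzero finite measure $\pi_y$ on $(0,\infty)$, carried by $\{s: s\lambda(y)\le1\}$, such that
\begin{equation}\label{krein}
m_r(y)=m_0(y)+\int\frac{2r(1+s)}{1+2rs}\,\pi_y(ds).
\end{equation}
In particular, $r\mapsto m_r(y)$ is continuous and strictly increasing on $[0,\infty)$, and real analytic on $(0,\infty)$.
\end{enumerate}
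\end{lemma}

\begin{proof}
(i) Fix $y<L<y_+$, and let $f_r$ solve $(wf')'=2rwf$ with $f_r(y)=1$ and $f_r(L)=0$. In the coordinate of $Y$, we have $f_r(z)=\E^z[e^{-r\tau_y};\tau_y<\tau_L]$, which increases to $\varphi_r(z)/\varphi_r(y)$ as $L\uparrow y_+$. If $\psi$ is any positive solution of the same equation, then
\[
f_r(z)=\frac{\psi(z)}{\psi(y)}\Big(1-\frac{N(z)}{N(L)}\Big),\qquad N(z):=\int_y^z\frac1{w\psi^2}.
\]
Hence $\psi$ is a multiple of $\varphi_r$ if and only if $N(y_+)=\infty$. The real solutions of \eqref{ric} on $J$ are the functions $-\psi'/\psi$, so (i) follows. Taking $\psi=\varphi_r$ also shows that $m_r^L:=-f_r'(y)$ decreases to $m_r(y)$.

(ii) The function $g:=m_r-B-\sqrt{B^2+2r}$ satisfies $g'\ge g^2$ wherever it is positive on $[y,y+\epsilon]$. It does not blow up, so $g(y)\le1/\epsilon$.

(iii) Let $\mathcal G$ be the inverse of $f\mapsto-(wf')'/w$ in $L^2((y,L),w)$, with Dirichlet conditions. It is positive and self-adjoint, and $\lambda(y)\|\mathcal G\|\le1$. We have $f_r=(1+2r\mathcal G)^{-1}f_0$, and Green's identity gives
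\[
w(y)(m_r^L-m_0^L)=2r\int_y^Lf_0f_r\,w.
\]
By the spectral theorem, $m_r^L$ has a representation \eqref{krein}. The total mass of the measure is $m_{1/2}^L-m_0^L$, which stays bounded as $L\uparrow y_+$. A weak limit point on $[0,\infty]$ gives \eqref{krein} for $r>0$.

An atom at $0$ would make $m_r(y)$ grow linearly in $r$, contrary to (ii). The atom at $\infty$ is at most $\lim_{r\downarrow0}m_r(y)-m_0(y)\le m_0^L-m_0(y)$ for every $L$, so it vanishes. Finally, if $\pi_y=0$, then $m_1-m_0$ vanishes at $y$ and has derivative $-2$ there. This contradicts $m_1\ge m_0$ on $J$.
\end{proof}

Suppose that all future selves stop on $(0,a]$, where $a<K$. By \eqref{obj}, the planner who continues at $x>a$ obtains
\[
\Lambda(x,a):=\int\phi\Big((K-a)\frac{\varphi_r(x)}{\varphi_r(a)}\Big)dF(r).
\]
As in \cite{HN,DYZ}, the region $(0,a]$ is a (mild) \emph{equilibrium} if $\Lambda(x,a)\ge\phi((K-x)^+)$ for all $x\in(a,\ell)$.

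\begin{definition}[Reservation strike and representative rate]
For a group $F$, let
\[
M_F(y):=\int m_r(y)\,dF(r),\qquad K_F(x):=x+\frac{\sigma(x)}{M_F(y(x))}.
\]
We call $K_F(x)$ the reservation strike at $x$. A number $\bar r>0$ is a representative rate for $F$ if $K_F=K_{\delta_{\bar r}}$ on $(0,\ell)$.
\end{definition}

Lemma \ref{basic} shows that $0<M_F<\infty$. The next proposition explains the meaning of $K_F$. Its second part is essentially contained in \cite[Theorem 4.8]{DYZ}, and uses the following condition.

\medskip
\noindent\textbf{L}: For every $r\ge0$, the function $x\mapsto\ln\varphi_r(x)$ is convex.

\begin{proposition}\label{forward}
Let $a\in(0,\ell)$ and $K>a$.
\begin{enumerate}
\item[(i)] For all $x>a$ close enough to $a$, we have $\Lambda(x,a)>\phi(K-x)$ if $K<K_F(a)$, and $\Lambda(x,a)<\phi(K-x)$ if $K>K_F(a)$.
\item[(ii)] Under \textbf{L}, $K_F$ is continuous and strictly increasing, and $(0,a]$ is an equilibrium if and only if $K\le K_F(a)$. For $K$ in the range of $K_F$, the smallest equilibrium barrier is therefore $K_F^{-1}(K)$.
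\end{enumerate}
\end{proposition}

\begin{proof}
By \textbf{A-(ii)}, $\Psi(t):=\phi(e^t)$ is increasing and convex, and
\[
\Lambda(x,a)=\int\Psi\Big(\ln(K-a)-\int_{y(a)}^{y(x)}m_r\Big)dF(r).
\]
Lemma \ref{basic}(ii) and dominated convergence give
\[
\partial_x\Lambda(a+,a)=-\phi'(K-a)\,\frac{K-a}{K_F(a)-a}.
\]
Since $\Lambda(a,a)=\phi(K-a)$, this proves (i).

Under \textbf{L}, the continuous function $K_F(z)-z$ is non-decreasing. If $a<x<K\le K_F(a)$, then
\[
\int_{y(a)}^{y(x)}M_F=\int_a^x\frac{dz}{K_F(z)-z}\le\frac{x-a}{K-a}\le\ln\frac{K-a}{K-x}.
\]
Jensen's inequality now gives $\Lambda(x,a)\ge\phi(K-x)$. The equilibrium inequality is trivial for $x\ge K$, and the converse follows from (i).
\end{proof}

The conditions C-(i) to C-(iii) of \cite{DYZ} imply \textbf{L}, and under them the smallest barrier is the optimal equilibrium \cite[Proposition 4.2 and Theorem 4.8]{DYZ}. In that setting, $K_F=K_G$ says exactly that $F$ and $G$ have the same optimal equilibrium barrier at every strike. The theorems of Sections \ref{sec3} and \ref{sec4} do not assume \textbf{L}.

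\section{Characterization of Representative Discount Rates}\label{sec3}

\begin{definition}[Flat diffusion]
$X$ is flat if $y_+=\infty$, $b$ is $C^1$, and $b'+b^2$ equals a constant $q$ on $J$.
\end{definition}

In a flat model, $\sqrt w$ is a positive solution of $h''=qh$ on an unbounded interval. Hence $q\ge0$, and $Y$ is the Doob transform of Brownian motion by this eigenfunction.

\begin{theorem}\label{rigid}
Under \textbf{A-(i)}, and for groups of finite variance, the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is flat.
\item[(b)] Every group has a representative rate.
\item[(c)] Some heterogeneous group has a representative rate.
\end{enumerate}
When they hold, the representative rate of $F$ is given by
\begin{equation}\label{rbar}
\sqrt{q+2\bar r}=\int\sqrt{q+2r}\,dF(r).
\end{equation}
\end{theorem}

\begin{proof}
If $X$ is flat, then $b+\sqrt{q+2r}$ satisfies \eqref{ric} and \eqref{princ}. By Lemma \ref{basic}(i),
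\begin{equation}\label{mflat}
m_r=b+\sqrt{q+2r}.
\end{equation}
This gives (b) and \eqref{rbar}. Clearly (b) implies (c).

Assume (c), so that $M_F=m_{\bar r}$ for a heterogeneous group $F$. Write $\av{\cdot}$ for integration in $r$ against $F$, and set
\[
u_r:=m_r-b,\qquad\beta:=\av u,\qquad d_r:=u_r-\beta=m_r-M_F,\qquad S:=\av{d^2}.
\]
Locally uniformly in $y$, we have $m_r=O(\sqrt{1+r})$ and $m_r'=O(1+r)$. Since $F$ has a second moment, every differentiation under the integral below is justified. By Lemma \ref{basic}, we have $S>0$, $u_r\ge u_0$, and
\begin{equation}\label{P}
\int_{y_0}^{y_+}P=\infty,\qquad\text{where }P(y):=\exp\Big(2\int_{y_0}^yu_0\Big).
\end{equation}

\smallskip
\noindent\emph{Step 1: $d$ follows a gradient flow on a sphere.}
Averaging \eqref{ric} gives
\[
M_F'=M_F^2-2bM_F-2\av r+S.
\]
Comparison with the equation for $m_{\bar r}$ shows that
\begin{equation}\label{S}
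S=2(\av r-\bar r)
\end{equation}
is constant. Thus $\av{d'}=\av{dd'}=0$. Equation \eqref{ric} can be written as $m_r'=u_r^2-b^2-2r$. With $c(y):=\av{u^2-2r}=S+\beta^2-2\av r$, we obtain
\begin{equation}\label{flow}
d'=u^2-2r-c=d^2+2\beta d-2r+(\beta^2-c).
\end{equation}
Define $A(y):=\av{d^3/3-2rd}$. By \eqref{flow} and the two orthogonality relations,
\[
A'=\av{(d^2-2r)d'}=\av{(d')^2}.
\]
Next, multiply \eqref{flow} by $d$ and average. This gives
\[
2S\beta=2\av{rd}-\av{d^3}=-3A-4\av{rd}.
\]
Here $\av{rd}\ge0$, because $d$ is increasing in $r$ and has mean zero. Therefore
\begin{equation}\label{key}
u_0\le\beta\le-\frac{3A}{2S}.
\end{equation}

As $A$ is non-decreasing, $u_0\le\beta\le C$ on $[y_0,y_+)$ for some constant $C$. Then \eqref{P} forces $y_+=\infty$. If $A$ were positive at some point, \eqref{key} would make $P$ decay exponentially, contrary to \eqref{P}. Hence $A\le0$, and
\begin{equation}\label{finite}
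\int_{y_0}^\infty\av{(d')^2}\,dy\le-A(y_0)<\infty.
\end{equation}

\smallskip
\noindent\emph{Step 2: the sphere contains a rest point.}
For $j\ge1$, the set of $y\ge y_0$ where $\av{(d')^2}>1/j$ has finite measure, by \eqref{finite}. Suppose that $u_0<-1/j$ on the rest of $[y_0,\infty)$. Since $u_0\le C$, the function $P$ would again decay exponentially. So there are points $y_j\ge y_0$ with
\[
\av{d'(y_j)^2}\le1/j,\qquad u_0(y_j)\ge-1/j.
\]
In particular $-1\le\beta(y_j)\le C$. Along a subsequence, $c(y_j)$ therefore converges to some $q\in\R$. By \eqref{flow}, $u(y_j)^2\to q+2r$ in $L^2(F)$. Hence $q+2r\ge0$ on the support of $F$, where we put $k_r:=\sqrt{q+2r}$.

At $y_j$ we have $(|u|-k)^2\le|u^2-k^2|$ and $0\le|u|-u\le2/j$. It follows that $u(y_j)\to k$ in $L^2(F)$, and so
\begin{equation}\label{vark}
\av{(k-\av k)^2}=S.
\end{equation}

\smallskip
\noindent\emph{Step 3: $d$ is always at the rest point.}
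Let $D:=d-(k-\av k)$ and $Q:=\av{D^2}$. Then $\av D=0$. By \eqref{vark}, $u(y)$ and $k$ have the same variance for every $y$, which gives
\begin{equation}\label{half}
\av{uD}=\tfrac12Q,\qquad\av{kD}=-\tfrac12Q.
\end{equation}
By \eqref{flow},
\[
D'=(u+k)\big(D+\beta-\av k\big)+q-c.
\]
Multiply by $D$ and average. Since $\av{(u+k)D}=\av D=0$, we find
\[
\tfrac12Q'=\av{(u+k)D^2}\ge u_0Q+\frac{\av{kD}^2}{\av k}=u_0Q+\frac{Q^2}{4\av k}.
\]
Here we used the Cauchy--Schwarz inequality and \eqref{half}. The ratio $R:=Q/P$ thus satisfies $R'\ge PR^2/(2\av k)$ on $J$. If $R(z)>0$ for some $z\in J$, then $R$ stays positive to the right of $z$, and
\[
\frac1{R(z)}\ge\frac1{2\av k}\int_z^\infty P=\infty.
\]
This is impossible, so $Q=0$ on all of $J$.

\smallskip
\noindent\emph{Step 4: conclusion.}
Take $r_1\ne r_2$ in the support of $F$. By Step 3 and continuity in $r$, the difference $m_{r_1}-m_{r_2}=u_{r_1}-u_{r_2}$ equals the nonzero constant $k_{r_1}-k_{r_2}$. Differentiating it gives
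\[
u_{r_1}^2-u_{r_2}^2=2(r_1-r_2)=k_{r_1}^2-k_{r_2}^2.
\]
Hence $u_{r_1}=k_{r_1}$. So $b=m_{r_1}-k_{r_1}$ is $C^1$, and $b'=k_{r_1}^2-b^2-2r_1=q-b^2$. We saw in Step 1 that $y_+=\infty$, so $X$ is flat.
\end{proof}

\noindent\textbf{Example-1}: For geometric Brownian motion on $(0,\infty)$, $b$ is constant and the model is flat. If the process is killed at a finite level $\ell$, then $y_+<\infty$. A knock-out barrier therefore removes the representative rate of every heterogeneous group.

\medskip
\noindent\textbf{Example-2}: For the Bessel process of index $\nu$ on $(0,\infty)$, we have $b(y)=(\nu+\frac12)/y$ and $b'+b^2=(\nu^2-\frac14)/y^2$. It is flat only for $\nu=\pm\frac12$, that is, in dimensions one and three. Together with Example-1, this accounts for both closed formulas in \cite[Section 4.2]{DYZ}.

\begin{remark}
The map $t\mapsto\sqrt{q+t^2}$ is $1$-Lipschitz. Hence \eqref{mflat} and \eqref{S} show that a representative rate of a heterogeneous group, in any model, satisfies
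\[
\Big(\int\sqrt r\,dF\Big)^2\le\bar r<\int r\,dF.
\]
For the gamma distribution with the mean and standard deviation reported in \cite{W}, this range is about $3.5\%$ to $3.96\%$.
\end{remark}

\section{Identification of the Diversity Distribution}\label{sec4}

In a flat model the curve $K_F$ reveals one number about $F$. We now turn to the remaining models.

\subsection{Groups with finitely many types}

We parametrize groups with $n$ types by their rates and weights. ``Almost every'' refers to Lebesgue measure on this $(2n-1)$-dimensional set.

\begin{theorem}\label{generic}
Assume \textbf{A-(i)} and that $X$ is not flat. For every $n\ge1$ there are states $x_1,\dots,x_{2n}$ such that almost every group $F$ with $n$ types has the following property: if $G$ is a group with at most $n$ types and $K_G(x_j)=K_F(x_j)$ for all $j$, then $G=F$.
\end{theorem}

The main point is that the kernel $m_r(y)$ has infinite rank.

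\begin{lemma}\label{rank}
If the functions $m_r$, $r>0$, span a finite-dimensional subspace of $C^1(J)$, then $X$ is flat.
\end{lemma}

\begin{proof}
Let $V$ be their complex span. We use finitely many point evaluations as coordinates on $V$. The set
\[
Z:=\{(r,h)\in\C\times V:\ h'=h^2-2bh-2r\text{ on }J\}
\]
is algebraic, since each $y\in J$ imposes one polynomial equation.

We claim that $Z$ has finite fibres over $r$. Fix $h_0$ in a fibre, and let $U$ be a primitive of $\exp\int2(h_0-b)$. If $h\neq h_0$ lies in the same fibre, then $v=h-h_0$ solves $v'=v(v+2h_0-2b)$ and never vanishes. Hence $(U'/v)'=-U'$, and $v=-U'/(U+c)$ for a constant $c$. As $U$ takes infinitely many values, these functions are linearly independent for distinct $c$. Since they lie in $V$, the claim follows.

Thus $\dim Z\le1$, and the analytic arc $r\mapsto(r,m_r)$ lies in an irreducible curve $Z_0\subset Z$. Suppose that the projection of $Z_0$ to the $r$-axis has degree one. Then the coordinates of $m_r$ are rational in $r$. By Lemma \ref{basic}(ii) they are $O(\sqrt r)$, and hence bounded, as $r\to\infty$. So $m_r(y)$ and $m_r'(y)$ stay bounded, which contradicts \eqref{ric}.

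The degree is therefore at least two. For $r$ in some real interval, there is a second branch $h_r\neq m_r$, and the coordinates of both branches are algebraic functions of $r$. Their difference $v_r:=m_r-h_r$ never vanishes, and
\[
\frac{v_r(y)}{v_r(y_0)}=\exp\int_{y_0}^y(m_r+h_r-2b).
\]
For fixed $y$, both the left side and the exponent are algebraic in $r$. This forces the exponent to be constant in $r$. Indeed, let $f$ and $g=e^f$ extend meromorphically to a compact Riemann surface. Then $df=dg/g$ has at most simple poles, so $f$ has no poles and is constant.

Consequently $p:=(m_r+h_r)/2$ does not depend on $r$, and
\[
m_r=p+\kappa(r)E,\qquad\kappa(r):=\tfrac12v_r(y_0),\qquad E(y):=\exp\int_{y_0}^y2(p-b).
\]
Substitution in \eqref{ric} gives $p'=p^2-2bp+\kappa(r)^2E^2-2r$. Comparing two values of $r$ shows that $E$ is constant. Hence $E=1$ and $p=b$. It follows that $b$ is $C^1$ and that $b'+b^2=\kappa(r)^2-2r$ is constant. Finally, $m_r-b$ is constant, so \eqref{princ} gives $y_+=\infty$.
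\end{proof}

The second lemma is a real-analytic version of the generic uniqueness of secant decompositions for algebraic curves; see Chiantini and Ciliberto \cite{CC}. Its proof adapts the classical tangent-space and trisecant arguments.

\begin{lemma}\label{secant}
Let $\gamma:[0,\infty)\to\R^{2n+1}$ be injective, with first coordinate $1$. Assume that its coordinates are real analytic and linearly independent on $(0,\infty)$. Put
\[
\Theta:=\{(p,r)\in(0,\infty)^{2n}:r_1<\dots<r_n\},\qquad\Gamma(p,r):=\sum_{i=1}^np_i\gamma(r_i).
\]
Then, for almost every $\theta\in\Theta$, the point $\Gamma(\theta)$ has no other representation as a positive combination of at most $n$ points of $\gamma([0,\infty))$.
\end{lemma}

\begin{proof}
The image of the differential of $\Gamma$ is $T(r):=\operatorname{span}\{\gamma(r_i),\gamma'(r_i):i\le n\}$. Two independent analytic functions have a Wronskian that is not identically zero. So in any space of analytic functions of finite dimension at least two, a double zero at a suitable point imposes two independent conditions. Using this $n$ times, we find $r$ with $\dim T(r)=2n$. By analyticity, $\Gamma$ is an immersion on an open set $\Theta_0$ of full measure.

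The set $\Gamma(\Theta\setminus\Theta_0)$ has zero $2n$-dimensional Hausdorff measure. So has the set of combinations with fewer than $n$ nonzero rates, since these depend smoothly on at most $2n-1$ parameters. The preimages of both sets in $\Theta_0$ are null.

Suppose that the lemma fails. By a countable covering argument, there are disjoint balls $O,\tilde O\subset\Theta_0$ whose images are embedded analytic hypersurfaces that meet in a set of positive $2n$-dimensional measure. An analytic function vanishing on a set of positive measure in a ball vanishes identically, so the two hypersurfaces share an open piece. After shrinking $O$, we obtain an analytic map $\theta\mapsto\tilde\theta=(\tilde p,\tilde r)\in\tilde O$ with $\Gamma(\tilde\theta)=\Gamma(\theta)$. Differentiating gives $T(\tilde r)=T(r)$.

The curve $\gamma$ meets the hyperplane $T(r)$ only at isolated parameters in $(0,\infty)$. Hence $\tilde r$ does not depend on $p$. Varying $p$, we see that $L(r):=\operatorname{span}\{\gamma(r_i):i\le n\}$ equals $L(\tilde r)$. The vectors $\gamma(r_i)$ are independent and $\tilde\theta\ne\theta$, so some coordinate $s$ of $\tilde r$ differs from all the $r_i$. Locally we can write
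\[
\gamma(s(r))=\sum_ic_i(r)\gamma(r_i)
\]
with analytic coefficients. Since $\gamma$ is injective and has first coordinate $1$, at least two coefficients are nonzero, say $c_1$ and $c_2$. (For $n=1$ this is already a contradiction.) Differentiation in $r_i$ gives
\[
(\partial_is)\,\gamma'(s)\equiv c_i\,\gamma'(r_i)\pmod{L(r)}.
\]
Thus $\gamma'(r_1)$ and $\gamma'(r_2)$ are dependent modulo $L(r)$. This contradicts $\dim T(r)=2n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
By Lemma \ref{rank}, the kernel $m_r(y)$ has infinite rank. So we can choose $x_1,\dots,x_{2n}$ such that
\[
\gamma(r):=\big(1,m_r(y(x_1)),\dots,m_r(y(x_{2n}))\big)
\]
has linearly independent coordinates on $(0,\infty)$. By Lemma \ref{basic}(iii), $\gamma$ satisfies the hypotheses of Lemma \ref{secant}. The equalities $K_F(x_j)=K_G(x_j)$ mean that $\int\gamma\,dF=\int\gamma\,dG$. The exceptional set in Lemma \ref{secant} is invariant under scaling of $p$, so it meets $\{\sum_ip_i=1\}$ in a null set.
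\end{proof}

\subsection{Sufficient conditions for complete identification}

The first condition says that the spectrum at the upper boundary is discrete.

\medskip
\noindent\textbf{D}: $\lambda(y)\to\infty$ as $y\uparrow y_+$.

\medskip
\noindent\textbf{Discussion on condition D.} If $b$ is $C^1$, integration by parts gives
\[
\int(f')^2w=\int\big((f\sqrt w)'\big)^2+\int(b'+b^2)f^2w
\]
for test functions $f$. Hence
\[
\lambda(y)\ge\frac{\pi^2}{(y_+-y)^2}+\inf_{(y,y_+)}(b'+b^2).
\]
So \textbf{D} holds if $b'+b^2\to\infty$ at $y_+$, as for the exponential Ornstein--Uhlenbeck process. It also holds if $y_+<\infty$ and $b'+b^2$ is bounded below near $y_+$, as for geometric Brownian motion with a knock-out barrier.

\medskip
\noindent\textbf{Example-3}: Let $dX_t=(\alpha+\mu X_t)dt+\sigma\sqrt{X_t}\,dW_t$ on $(0,\infty)$, with $\mu\ne0$. With $y=2\sqrt x/\sigma$,
\[
b(y)=\frac{\mu y}2+\Big(\frac{2\alpha}{\sigma^2}-\frac12\Big)\frac1y,
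\]
and \textbf{D} holds. This covers the Cox--Ingersoll--Ross model and the square-root model of \cite[Section 4.1]{DYZ}.

\begin{theorem}\label{complete}
Assume \textbf{A-(i)}, and let $F$ and $G$ be groups. Each of the following implies $F=G$.
\begin{enumerate}
\item[(i)] Condition \textbf{D} holds, $\int e^{\epsilon r}dF<\infty$ for some $\epsilon>0$, and $K_F(x_j)=K_G(x_j)$ along some sequence $x_j\uparrow\ell$.
\item[(ii)] $F$ and $G$ have bounded supports, $K_F=K_G$ on a nonempty open interval $I$, and $b$ is not real analytic on any open subinterval of $y(I)$.
\item[(iii)] $X$ is a Bessel process on $(0,\infty)$ of index $\nu\ne\pm\frac12$, and $K_F=K_G$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $s>0$ let
\[
\Delta(s):=\int\frac{2r}{1+2rs}\,d(F-G)(r).
\]
By \eqref{krein}, $\int(1+s)\Delta(s)\,\pi_{y(x_j)}(ds)=0$. For large $j$, the continuous function $\Delta$ therefore has a zero $s_j$ with $0<s_j\le1/\lambda(y(x_j))$. By \textbf{D}, $s_j\to0$.

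Suppose that $F$ and $G$ have the same moments of all orders below $n$, where $n\ge1$. Expanding the fraction as a finite geometric sum gives
\[
\Delta(s)=(-s)^{n-1}\int\frac{(2r)^n}{1+2rs}\,d(F-G)(r).
\]
Evaluate at $s_j$ and let $j\to\infty$. By monotone convergence, applied to $F$ and to $G$ separately, the $n$th moments agree. So all moments agree, and they determine $F$ because $F$ has an exponential moment.

(ii) Let $[0,\rho^*]$ contain both supports. Call a finite signed measure $\eta$ on $[0,\rho^*]$ \emph{invisible} if $\int d\eta=0$ and $\int m_r\,d\eta=0$ on $y(I)$. Suppose that $F\neq G$. The measure $F-G$ is invisible. Not all of the measures $r^j\,d(F-G)$ are invisible, since some moment of $F-G$ is nonzero. Hence there is an invisible $\eta$ such that $r\,d\eta$ is not invisible.

In this part, $\av\cdot$ denotes integration against $\eta$. Differentiating $\av m=0$ twice with the help of \eqref{ric} gives
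\begin{equation}\label{feedback}
\av{m^2}=2\av r,\qquad4\av r\,b=\av{m^3-2rm}.
\end{equation}
If $\av r\ne0$, this expresses $b$ in terms of $m$. If $\av r=0$, then $\av{rm}\ne0$ on some subinterval of $y(I)$, by the choice of $\eta$. In that case we differentiate the identity $\av{m^3-2rm}=0$ and obtain
\[
8\av{rm}\,b=\av{(3m^2-2r)(m^2-2r)}.
\]

In both cases $b(y)=\mathcal B(m_\cdot(y))$ on a subinterval, where $\mathcal B$ is an analytic function on an open subset of $C[0,\rho^*]$. There the curve $y\mapsto m_\cdot(y)\in C[0,\rho^*]$ solves the autonomous equation
\[
m'=m^2-2\mathcal B(m)\,m-2r.
\]
Solutions of an analytic differential equation in a Banach space are analytic \cite[Chapter X]{D}. So $b$ is analytic on this subinterval, a contradiction.

(iii) For $r>0$ we have $\varphi_r(y)=y^{-\nu}\mathsf K_\nu(y\sqrt{2r})$, where $\mathsf K_\nu$ is the modified Bessel function of the second kind \cite{BS}. Hence
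\[
m_r(y)=b(y)+\sqrt{2r}+\frac{H(y\sqrt{2r})}y,\qquad H(t):=-\frac12-t-\frac{t\,\mathsf K_\nu'(t)}{\mathsf K_\nu(t)}.
\]
By Lemma \ref{basic}(iii), $H(t)+t$ is increasing and extends continuously to $t=0$, and the formula holds for $r=0$ as well. The expansion $\mathsf K_\nu'/\mathsf K_\nu=-1-1/(2t)+O(t^{-2})$ gives $H(t)=O(1/t)$ as $t\to\infty$. Also $H\not\equiv0$, because $X$ is not flat.

Let $\eta$ be the image of $F-G$ under $r\mapsto\sqrt{2r}$. The hypothesis says that
\[
y\int k\,\eta(dk)+\int H(ky)\,\eta(dk)=0\qquad\text{for all }y>0.
\]
The second term is bounded, so both terms vanish. Put $H_1(t):=H(t)-H(2t)$. Then
\[
\int_{(0,\infty)}H_1(ky)\,\eta(dk)=0\qquad\text{for all }y>0.
\]
We have $H_1\not\equiv0$, since $H\not\equiv0$ and $H(\infty)=0$. The monotonicity of $H(t)+t$ gives $\int_0^1|H_1(t)|\,dt/t<\infty$. So the Mellin transform $\widehat H_1(z)=\int_0^\infty t^{z-1}H_1(t)\,dt$ is continuous on $\{0\le\operatorname{Re}z<1\}$, holomorphic inside, and not identically zero. By the reflection principle, it cannot vanish on an interval of the imaginary axis. On that axis, Fubini's theorem gives
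\[
\widehat H_1(z)\int_{(0,\infty)}k^{-z}\,\eta(dk)=0.
\]
The second factor is continuous and vanishes on a dense subset of the axis, hence on all of it. By uniqueness of Fourier transforms, $\eta=0$ on $(0,\infty)$. Since $\eta$ has total mass zero, $\eta=0$.
\end{proof}

Part (i) applies to every gamma distribution, and so to generalized hyperbolic discounting. In the models of Example-3, the reservation strikes thus reveal such an $F$ completely. They reveal nothing about an attitude function satisfying \textbf{A-(ii)}, since $K_F$ does not involve $\phi$.

\section{Two Indistinguishable Groups in a Non-flat Model}\label{sec5}

In a non-flat model, Theorem \ref{rigid} separates every heterogeneous group from every individual. One might expect that any two groups are separated as well. This fails already for two types, so ``almost every'' cannot be dropped from Theorem \ref{generic}. The example comes from using \eqref{feedback} as a rule for choosing the drift.

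\begin{theorem}\label{twins}
Let
\[
F=\tfrac56\,\delta_{3/2}+\tfrac16\,\delta_{63/2},\qquad G=\tfrac12\,\delta_0+\tfrac12\,\delta_{12}.
\]
There is a non-flat diffusion on $(0,\infty)$ with smooth Lipschitz coefficients, satisfying $\mu\ge0$ and \textbf{L}, for which $K_F=K_G$. Under \textbf{A-(ii)}, the two groups therefore have the same barrier equilibria at every strike.
\end{theorem}

\begin{proof}
For $t\ge0$ let
\[
s=s(t):=\sqrt{(1+t^2)/5},\qquad g(t):=5t-2s^2t-6s.
\]
The function $g$ is strictly concave, with $g(0)<0<g(1)$ and $g(2)=0$. So it has a zero $t_1\in(0,1)$ and is positive on $(t_1,2)$. Let $t(y)$ solve
\[
t'=10\,s(t)\,g(t),\qquad t(0)=1.
\]
This solution is defined on $\R$ and increases from $t_1$ to $2$. Define the drift on $J=\R$ by
\[
b:=7t-25s+10s^3.
\]
It is smooth, and both $b$ and $b'$ are bounded. Using $5s^2=1+t^2$ and $5ss'=tt'$, we obtain
\[
t'=2t(t-b)-12,\qquad s'=2s(t-b)+4s^2-10.
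\]
These two identities, together with $5s^2=1+t^2$, show that the four functions
\[
0,\qquad t-s,\qquad2t,\qquad t+5s
\]
solve \eqref{ric} with $r=0,\ \frac32,\ 12,\ \frac{63}2$ respectively. As $y\to\infty$, we have $(t,s,b)\to(2,1,-1)$, so the differences between these functions and $b$ tend to $1,2,5,8$. Thus \eqref{princ} holds for each of them. By Lemma \ref{basic}(i), they are $m_0$, $m_{3/2}$, $m_{12}$ and $m_{63/2}$. Consequently
\[
M_F=\tfrac56(t-s)+\tfrac16(t+5s)=t=M_G.
\]
The difference $m_{12}-m_0=2t$ is not constant, so by \eqref{mflat} the model is not flat.

It remains to choose the coordinate. Let $B:=\sup|b|$, $c:=4B$ and $X:=e^{cY}$. Then
\[
\sigma(x)=cx,\qquad\mu(x)=cx\Big(b\big(c^{-1}\ln x\big)+\frac c2\Big)\ge0,
\]
and both coefficients are smooth and Lipschitz. Letting $\epsilon\to\infty$ in Lemma \ref{basic}(ii) gives $m_r^2-2r\le2Bm_r$. By \eqref{ric}, $m_r'\le4Bm_r=cm_r$. Hence $-\frac{d}{dx}\ln\varphi_r=c^{-1}e^{-cy}m_r(y)$ is non-increasing, which is \textbf{L}. The last assertion follows from Proposition \ref{forward}(ii).
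\end{proof}

\begin{remark}
We do not know whether, in every non-flat model, the set of groups with a given curve $K_F$ is finite-dimensional.
\end{remark}

\end{document}
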